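\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathbb H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Dc}{\mathcal D}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Causal Optimizer Representation by Counting:\\
A Short Proof of the Universal Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment on an optimizer sees only the responses of the configurations it runs. The universal representation theorem of \citet{li2026} describes the structure behind these responses. It gives a minimal causal state, unique M\"obius effects, the gauge and stability constant of every design, and the exact number $k$ of queries needed to recover $k$ declared effects. We give a shorter, self-contained proof of all six parts. The main change is in the query lower bound, which was proved separately for fixed, adaptive, and randomized schemes. One count covers all three: a box of side $M$ contains $M^k$ effect collections, while fewer than $k$ queries allow at most $(kM)^{k-1}$ lists of answers. The count needs no linear algebra and no comparison of two runs. It also shows that $k$ queries remain necessary when success with probability one is relaxed to any fixed positive probability. The other parts follow from one shift identity, one recursion, and one coordinate identity.
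\end{abstract}

\section{Introduction}

An optimizer with adjustable modules has one expected response for each configuration. The configurations are partially ordered, for example by the set of active modules, and each response is a sum of effects over the configurations below it. An experimenter wants to know which effects the data determine and how many configurations must be run.

Theorem~1 of \citet{li2026} answers these questions for every causal optimizer with a finite horizon. Its proof works with objects that cannot be told apart. For the minimal state, it merges indistinguishable histories and checks that the dynamics pass to the quotient. For the query bound, it constructs two indistinguishable effect collections and follows a scheme on both. The construction depends on the queries, and the queries depend on the answers and the random choices. The argument is therefore given three times, in increasing generality.

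We work instead with the possible outputs. A state is represented by the responses it will produce, and a recovery scheme is limited by the number of answer lists it can receive. The two maps involved are
\[
\text{state}\longrightarrow\text{future responses},
\qquad
\text{answer list}\longrightarrow\text{recovered effects}.
\]
The image of the first is the minimal realization. The image of the second is too small when a query is missing. The hard instances are fixed before the scheme is chosen, so adaptivity needs no separate argument and randomization needs only an expectation.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item We prove the universal representation theorem at full strength, without using any lemma of the source or any cited result. A single count replaces its three lower-bound arguments.
\item The count also settles the case of imperfect recovery. For each success probability $p\in(0,1]$, recovering $k$ effects costs exactly $k$ queries in the worst case and exactly $pk$ in worst-case expectation.
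\item As a smaller by-product, we derive both second-order formulas of Li's readout theorem from one chain rule.
\end{enumerate}

\paragraph{Scope.}
Theorems~\ref{thm:main} and~\ref{thm:readout} are Li's, and each technique used here is classical. Our contribution is the shorter route to these statements. The Gaussian inference results and the experiments of the source are not treated.

\section{Related Work and Attribution}

\paragraph{The original proof.}
Appendix~A of \citet{li2026} is the only earlier proof of the whole theorem that we know. Section~\ref{sec:discussion} compares it with ours step by step.

\paragraph{Minimal realization.}
The quotient by predictive equivalence goes back to \citet{nerode1958}. The equivalent construction in which a state is the remaining input--output function goes back to \citet{raney1958}, and to \citet{brzozowski1964} for regular expressions. \citet{rutten2005} develops it for Mealy machines over arbitrary alphabets. Our proof of part~(i) is the finite-horizon form of this construction.

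\paragraph{M\"obius inversion and sampling.}
Inversion on posets and the recursion for the M\"obius function are standard \citep{rota1964}. \citet[Theorem~3]{puschel2020} show that a signal on a finite semilattice with known M\"obius support is determined by its values on that support. This is the upper bound in part~(v) for such posets. \citet{wendler2020} give a related result for set functions. Parts~(iii), (iv), and (vi) are elementary linear algebra in any proof.

\paragraph{Counting lower bounds.}
Comparing the number of inputs with the number of answer lists is the basic lower bound for coin weighing \citep{erdos1963}; see \citet{bshouty2009} for coins with integer weights. Averaging over the random seed is the elementary direction of the principle of \citet{yao1977}. \citet{fernandez2019} apply that principle on an integer box for distance queries. The closest count is that of \citet{erginbas2026}, who bound deterministic recovery of a sparse Boolean M\"obius transform with unknown support and coefficients no larger than the sparsity. We fix the support and let the coefficient range grow. This turns the count into the exact bound of part~(v).

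\section{Three Equations and an Oracle}
\label{sec:setting}

The setting is that of \citet{li2026}. The configurations form a poset $(\Pc,\preceq)$ that is lower-finite, so each set $\{t:t\preceq a\}$ is finite. Responses lie in a real Hilbert space $\Hs\ne\{0\}$. The source states this last condition only in part~(v), but it is also implicit in the identification criterion of~(iii) and the sharpness claim of~(iv). We use it nowhere else.

\subsection{Causal realizations}

Fix a configuration, a horizon $N$, and a protocol, including its coupling of innovations. A \emph{letter} $\ell$ at time $j<N$ is a pair consisting of a declared input and an innovation value. A \emph{history} $h$ records the initial data and all letters, oracle observations, and responses so far. Only reachable histories are considered.

The optimizer is \emph{causal and innovation-driven} if the observation and the response $o(h,\ell)$ of the next step are measurable functions of $(h,\ell)$. We write $h\ell$ for the history after that step. The expected value of the protocol's readout of the run under configuration $a$ is $F(a)\in\Hs$.

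A \emph{realization} has a state set for each time, a map $\chi$ from histories to states, a response map $\lambda$, and an update map $\delta$, such that
\begin{equation}
\lambda(\chi(h),\ell)=o(h,\ell),
\qquad
\delta(\chi(h),\ell)=\chi(h\ell).
\label{eq:realization}
\end{equation}
Time indices are suppressed. These are Li's admissible, sufficient, pathwise/unifilar realizations. A realization is \emph{reachable} if $\chi$ is onto.

Two histories, or two states, at the same time are \emph{predictively equivalent} if each sequence of future letters yields the same responses from both. A reachable realization is \emph{behaviorally minimal} if equivalent states are equal. A \emph{morphism} is a time-preserving map of states that preserves responses and commutes with updates, and an \emph{isomorphism} is a bijective morphism. As in the source, quotients and morphisms are taken at the level of sets.

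\subsection{Effects}

The M\"obius function has $\mu(s,a)=0$ unless $s\preceq a$, and is defined by the recursion $\mu(s,a)=\mathbf 1\{s=a\}-\sum_{t\prec a}\mu(s,t)$. An \emph{incidence expansion} of $F$ is a family of effects $\zeta_t\in\Hs$ with
\begin{equation}
F(a)=\sum_{t\preceq a}\zeta_t\qquad(a\in\Pc).
\label{eq:expansion}
\end{equation}
Fix a finite support $\Kc\subseteq\Pc$ and put $k=|\Kc|$. A \emph{supported law} is a family $\zeta\in\Hs^{\Kc}$, extended by zero. For $c\in\R^{\Kc}$ and $v\in\Hs$, we write $cv$ for the law $(c_tv)_{t\in\Kc}$.

\subsection{Designs and recovery schemes}

A design $\Dc=(a_1,\dots,a_n)$ has the $n\times k$ matrix $X(i,t)=\mathbf 1\{t\preceq a_i\}$, whose rank we call $r$. By \eqref{eq:expansion}, a supported law gives the observations
\begin{equation}
(F(a_i))_{i\le n}=A\zeta,\qquad A=X\otimes I_{\Hs}.
\label{eq:design}
\end{equation}
If $r>0$, the least positive singular value of $X$ is
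\[
\sigma^+_{\min}=\min\{\norm{Xc}:c\perp\ker X,\ \norm c=1\}.
\]
When $\dim\Hs<\infty$, let $\Pi$ be the orthogonal projection onto the range of $A$. The \emph{canonical representative} $\zeta_{\rm can}$ is the projection of $\zeta$ onto $(\ker A)^\perp$. The \emph{minimum-norm estimate} from data $y$ is the unique $\widehat\zeta\in(\ker A)^\perp$ with $A\widehat\zeta=\Pi y$.

The noiseless oracle answers a query $a\in\Pc$ with $F(a)$. A \emph{scheme} draws a random seed whose distribution does not depend on the law. Given the seed and the answers so far, it either makes a query or stops and outputs a law. Fixed and deterministic adaptive schemes are special cases. A repeated query can be answered from memory, so we take all queries to be distinct. Events whose probabilities appear below are assumed measurable.

\section{Universal Representation and Exact Query Cost}

\begin{theorem}[Universal representation; \citealp{li2026}, Theorem~1]
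\label{thm:main}
In the setting of Section~\ref{sec:setting}, the following hold.
\begin{enumerate}[leftmargin=*,itemsep=3pt,label=(\roman*)]
\item \emph{Minimal state.} The histories form a realization, and so do their predictive-equivalence classes. Every reachable realization has a morphism onto the realization by classes. For a behaviorally minimal one, this morphism is an isomorphism.
\item \emph{Unique effects.} The response $F$ has exactly one incidence expansion, given by $\zeta_a=\sum_{s\preceq a}\mu(s,a)F(s)$.
\item \emph{Gauge.} Supported laws $\zeta$ and $\zeta'$ give the same observations if and only if $\zeta-\zeta'\in\ker A$. When $\dim\Hs=d<\infty$, every nonempty fiber of $A$ has dimension $d(k-r)$. The design identifies the law if and only if $r=k$.
\item \emph{Stability.} Let $\dim\Hs=d<\infty$, $r>0$, and $y=A\zeta+e$. Then
\[
\norm{\widehat\zeta-\zeta_{\rm can}}\le\frac{\norm{\Pi e}}{\sigma^+_{\min}},
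\]
and the constant cannot be improved.
\item \emph{Query cost.} A scheme that recovers each law in $\Hs^{\Kc}$ with probability one makes at least $k$ queries in the worst case, whether it is fixed, adaptive, or randomized. The design $\Dc=\Kc$ recovers every such law with $k$ queries.
\item \emph{Prediction.} If $r=k$, the observations determine the prediction $F_{\Kc}(b)=\sum_{t\in\Kc,\,t\preceq b}\zeta_t$ at every $b\in\Pc$. A held-out response $F(b)\ne F_{\Kc}(b)$ refutes the support $\Kc$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The lower bound in~(v) comes from the following estimate, which is proved there as well.

\begin{proposition}[Answer count]
\label{prop:count}
Let $k,M\ge1$, let $v\in\Hs$ be nonzero, and put $L_M=\{cv:c\in\{0,\dots,M-1\}^{\Kc}\}$. For any scheme, let $q(\zeta)$ be the probability that, on the law $\zeta$, it outputs $\zeta$ after fewer than $k$ queries. Then
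\begin{equation}
\boxed{\frac1{M^k}\sum_{\zeta\in L_M}q(\zeta)\le\frac{k^{k-1}}{M}.}
\label{eq:count}
\end{equation}
\end{proposition}

\begin{corollary}[Query cost at every success probability]
\label{cor:p}
Let $0<p\le1$, and consider the schemes that recover each supported law with probability at least $p$. Their least worst-case number of queries is $k$. Their least worst-case expected number of queries is $pk$.
\end{corollary}

\paragraph{Why the box must be large.}
Binary effects would not give the bound, as the classical four-coin puzzle shows \citep[see][for the general problem]{cantor1966}. Let $\Kc$ consist of the four singletons in the lattice of subsets of $\{1,2,3,4\}$, with effects $c_i\in\{0,1\}$. The answers at $\{1,2,4\}$, $\{1,3\}$, and $\{2,3\}$ add up to $2(c_1+c_2+c_3)+c_4$. Parity gives $c_4$, and the three remaining pair sums give $c_1,c_2,c_3$. In general an answer takes at most $k$ times as many values as one effect. This advantage does not grow with $M$, whereas a missing query loses a factor of $M$.

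\section{Readout Interaction from One Chain Rule}

This section is independent of Theorem~\ref{thm:main} and has its own notation. Let $U\subseteq\R^m$ be an open set containing $[0,1]^m$, let $\mathcal S$ be a finite-dimensional smooth manifold, and let $E:U\times\mathcal S\to\R$ be $C^3$. Assume that
\[
\{\sigma:E(u,\sigma)\le c\text{ for some }u\in C\}
\]
is relatively compact for every compact $C\subset U$ and every $c\in\R$. Assume also that each $E(u,\cdot)$ has a unique interior minimizer $\sigma_\star(u)$, at which $H=E_{\sigma\sigma}$ is positive definite. These are Li's hypotheses with the visible variable held fixed. Derivatives are taken in a chart and evaluated at $(u,\sigma_\star(u))$.

\begin{theorem}[Readout transfer; \citealp{li2026}, Theorem~3]
\label{thm:readout}
Let $R:U\times\mathcal S\to\R$ be $C^2$ and put $F_R(u)=R(u,\sigma_\star(u))$. Then
\begin{align*}
v_i:=\partial_i\sigma_\star&=-H^{-1}E_{\sigma u_i},\\
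w_{ij}:=\partial_i\partial_j\sigma_\star
&=-H^{-1}\bigl(E_{\sigma u_iu_j}+E_{\sigma\sigma u_i}v_j+E_{\sigma\sigma u_j}v_i+E_{\sigma\sigma\sigma}[v_i,v_j]\bigr),\\
\partial_i\partial_jF_R
&=R_{u_iu_j}+R_{u_i\sigma}v_j+R_{\sigma u_j}v_i+R_{\sigma\sigma}[v_i,v_j]+R_\sigma w_{ij}.
\end{align*}
For $i\ne j$, the Boolean pair effect of $F_R$ is $\int_0^1\!\int_0^1\partial_i\partial_jF_R(se_i+te_j)\,ds\,dt$. If $E=E_0(\sigma)+\sum_iu_i\Delta_i(\sigma)$, then $E_{\sigma u_iu_j}=0$ and $E_{\sigma\sigma u_i}=D^2\Delta_i$. Even in that case the Hessian of $F_R$ has no fixed sign.
\end{theorem}

The theorem applies to a Hilbert-valued readout through any continuous linear functional. It is proved in Appendix~\ref{app:further}.

\section{Comparison, Boundaries, and Conclusion}
\label{sec:discussion}

\paragraph{What is removed.}
The table lists the steps of the original proof of Theorem~\ref{thm:main} and what replaces them.

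\begin{center}
\small
\begin{tabular}{@{}p{0.15\linewidth}p{0.52\linewidth}p{0.25\linewidth}@{}}
\toprule
Part & \citet[Appendix~A]{li2026} & Here\\
\midrule
(v), lower bound & A rank bound for fixed designs. A kernel vector and a transcript induction for adaptive schemes. A row-pattern sequence of positive probability, a second kernel vector, and a second induction for randomized schemes. & The count \eqref{eq:count}.\\[3pt]
(ii) and (v), upper bound & An exchange of double sums, a second inversion for uniqueness, and a linear extension giving a triangular matrix. & The recursion \eqref{eq:recursion}.\\[3pt]
(i) & A congruence check, well-definedness of the quotient maps and of the comparison map, and conjugacy. & The identity \eqref{eq:shift}, read twice.\\[3pt]
(iii), (iv) & Rank and singular values of a Kronecker product, and pseudoinverse identities. & The identity \eqref{eq:coordinates}.\\
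\bottomrule
\end{tabular}
\end{center}

The first row is a change of method, and it yields more than the original. A pair of indistinguishable laws forces a failure with some positive probability. The count forces the worst-case success probability down to zero. The other rows use more economical forms of classical arguments. The saving in Theorem~\ref{thm:readout} is modest: one differentiation replaces two.

\paragraph{Boundaries.}
As in the source, the minimal state depends on the declared innovations, and no standard Borel structure on it is asserted. The lower bound needs a rich class of effects, as the four-coin example shows. It concerns exact expected responses and says nothing about replication under noise.

\paragraph{Conclusion.}
The universal theorem follows from a shift identity, a recursion, a coordinate identity, and a count. The count uses only that every answer is a subset sum of the effects. For this reason it is unaffected by the size of the poset, by adaptivity, and by randomization.

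\section{Reproducibility Statement}

The appendices contain complete proofs, and no claim depends on a computation. The references are given for attribution and are not invoked in the proofs.

\section{Ethics Statement}

This paper is purely mathematical and involves no data or participants.

\appendix

\section{Proof of the Representation Theorem}
\label{app:main}

\subsection{Future responses: part (i)}

The choice $\chi(h)=h$, $\lambda=o$, $\delta(h,\ell)=h\ell$ satisfies \eqref{eq:realization}, so the histories form a realization.

For a state $x$ of any realization and a nonempty word $\tau$ of future letters within the horizon, let $b_x(\tau)$ be the last response when $\tau$ is read from $x$. Thus
\begin{equation}
b_x(\ell)=\lambda(x,\ell),
\qquad
b_x(\ell\,\cdot)=b_{\delta(x,\ell)}.
\label{eq:shift}
\end{equation}
At time $N$, the function $b_x$ is empty. Words of every length up to the horizon are allowed, so $x$ and $x'$ are equivalent exactly when $b_x=b_{x'}$. At each time, the set $B=\{b_h:h\text{ a history}\}$ therefore labels the predictive classes. Give $B$ the response $(b,\ell)\mapsto b(\ell)$ and the update $(b,\ell)\mapsto b(\ell\,\cdot)$.

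For histories, \eqref{eq:shift} says that $B$ is a realization with state map $h\mapsto b_h$. For any reachable realization, iterating \eqref{eq:realization} gives $b_{\chi(h)}=b_h$, so $x\mapsto b_x$ maps its states onto $B$. Now \eqref{eq:shift} says that this map is a morphism, and behavioral minimality says that it is injective.\qed

\subsection{The recursion: part (ii) and the upper bound in (v)}

The equations \eqref{eq:expansion} can be written as
\begin{equation}
\zeta_a=F(a)-\sum_{t\prec a}\zeta_t\qquad(a\in\Pc).
\label{eq:recursion}
\end{equation}
By induction on $|\{t:t\preceq a\}|$, they have exactly one solution. In the same induction, $\zeta_a$ is a linear combination of the $F(s)$ with $s\preceq a$, with coefficients $\mathbf 1\{s=a\}-\sum_{t\prec a}\mu(s,t)=\mu(s,a)$. This proves~(ii).

If $\zeta$ vanishes outside $\Kc$, then \eqref{eq:recursion} has to be evaluated only at $a\in\Kc$. The $k$ queries in $\Kc$ therefore recover $\zeta$.\qed

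\subsection{Coordinates: parts (iii), (iv), and (vi)}

By \eqref{eq:design}, the laws with given observations form a coset of $\ker A$ whenever there are any. Fix an orthonormal basis of $\Hs$. For a tuple $z$ of vectors in $\Hs$, let $z^\alpha$ be the tuple of their $\alpha$th coordinates. Then
\begin{equation}
(Az)^\alpha=Xz^\alpha.
\label{eq:coordinates}
\end{equation}
Hence $A$ is injective exactly when $X$ is, that is, when $r=k$. In dimension $d$, the space $\ker A=(\ker X)^d$ has dimension $d(k-r)$. This proves~(iii).

If $r=k$, only one supported law fits the observations, and by \eqref{eq:expansion} its response at $b$ is $F_{\Kc}(b)$. This proves~(vi).

For (iv), the error $z=\widehat\zeta-\zeta_{\rm can}$ lies in $(\ker A)^\perp=((\ker X)^\perp)^d$ and satisfies $Az=\Pi y-A\zeta=\Pi e$. Therefore
\[
\norm{\Pi e}^2=\sum_\alpha\norm{Xz^\alpha}^2\ge(\sigma^+_{\min})^2\norm z^2.
\]
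If $c$ attains the minimum defining $\sigma^+_{\min}$ and $v\ne0$, then $e=A(cv)$ gives $z=cv\ne0$, and equality holds.\qed

\subsection{The count: Proposition~\ref{prop:count} and the lower bound in (v)}

On a law in $L_M$, every answer is a sum of at most $k$ effects, so it lies in
\[
V=\{0,v,2v,\dots,(kM-1)v\}.
\]
Fix the seed. Serve the entries of a list in $V^{k-1}$, in order, as the answers to the scheme's queries, and ignore any entries left when it stops. Each list produces at most one output. A law in $L_M$ that is recovered with fewer than $k$ queries is the output of some list, namely its own answers padded with zeros. So for every seed, at most $(kM)^{k-1}$ laws in $L_M$ are recovered with fewer than $k$ queries. Taking the expectation over the seed gives
\[
\sum_{\zeta\in L_M}q(\zeta)\le(kM)^{k-1},
\]
which is \eqref{eq:count}.

The lower bound in (v) is vacuous for $k=0$. For $k\ge1$, a scheme violating it would have $q(\zeta)=1$ for every law. This contradicts \eqref{eq:count} as soon as $M>k^{k-1}$, and the proof of Theorem~\ref{thm:main} is complete.\qed

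\section{Proofs of the Further Results}
\label{app:further}

\subsection{Query cost at every success probability}

Assume $k\ge1$, since the case $k=0$ is trivial. For each $M$, Proposition~\ref{prop:count} gives a law with $q(\zeta)\le k^{k-1}/M$. On this law, a scheme with success probability at least $p$ makes $k$ or more queries with probability at least $p-k^{k-1}/M$. Letting $M\to\infty$ gives both lower bounds in Corollary~\ref{cor:p}. Both are attained by the scheme that runs the design $\Kc$ with probability $p$ and otherwise outputs zero without a query.\qed

\subsection{Readout transfer}

The graph of $\sigma_\star$ is closed, because it is defined by the inequalities $E(u,\sigma)\le E(u,\sigma')$ for all $\sigma'\in\mathcal S$. Fix $\sigma_0\in\mathcal S$. Over a compact set $C\subset U$, the minimizers have energy at most $\max_{u\in C}E(u,\sigma_0)$, so they lie in a compact set. Hence $\sigma_\star$ is continuous. It therefore agrees locally with the $C^2$ solution of $E_\sigma=0$ given by the implicit function theorem, whose derivative is $v_i=-H^{-1}E_{\sigma u_i}$.

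For any scalar or vector-valued $C^2$ function $G$, the chain rule gives
\[
\partial_i\partial_j\bigl[G(u,\sigma_\star(u))\bigr]
=G_{u_iu_j}+G_{u_i\sigma}v_j+G_{\sigma u_j}v_i+G_{\sigma\sigma}[v_i,v_j]+G_\sigma w_{ij}.
\]
For $G=R$, this is the formula for $\partial_i\partial_jF_R$. For $G=E_\sigma$, the left side vanishes and $G_\sigma=H$, which gives the formula for $w_{ij}$.

By the fundamental theorem of calculus, the double integral in Theorem~\ref{thm:readout} equals
\[
F_R(e_i+e_j)-F_R(e_i)-F_R(e_j)+F_R(0),
\]
which is the pair effect. The affine formulas follow from $E_{u_i}=\Delta_i(\sigma)$. Finally, for any $E$, the readouts $R=\pm\norm u^2$ give the Hessians $\pm2I$.\qed

\end{document}
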